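# Optimal rates of internal regret in games with convex sets of strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internal regret with respect to Lipschitz departure functions, considered by Stoltz and Lugosi for games with infinite strategy sets, is studied. It is shown that on every bounded convex subset of every normed space, the minimax regret after $n$ rounds is of the order of $n$ times the smallest radius of a cover of the set by $n$ balls, up to an additive term of order $\sqrt n\log n$. The constants do not depend on the set, the norm, or the dimension. This holds for deterministic strategies facing concave Lipschitz payoffs, and for randomized strategies facing arbitrary Lipschitz payoffs.

## 1 Introduction

The correlated equilibria of a finite game (Aumann [1]) can be learned. When every player keeps a small internal regret, the empirical distribution of play approaches them (Foster and Vohra [10], Hart and Mas-Colell [11]). Stoltz and Lugosi [24] carried this over to games whose strategy sets are convex and compact subsets of normed spaces. Their players are deterministic when payoffs are concave, and randomize otherwise.

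To obtain a rate, they restrict the class of departure functions against which regret is measured. For the Lipschitz departures of the $d$-dimensional cube, they bound the regret after $n$ rounds by a multiple of $n^{(d+1)/(d+2)}$. This leaves open how fast learning can be, and which feature of the strategy set decides it.

Later work concerns mostly randomized players. Rakhlin, Sridharan, and Tewari [22] give chaining bounds for general classes of departures, and Farina and Perdomo [8] treat kernel classes. Upper bounds for the class of all departures appear in [6,9,14,21], and lower bounds for particular polytopes in [2,6,7,21].

For deterministic players, Hazan and Kale [12] observe that a small regret yields an approximate fixed point of any given departure. With the query bounds of Hirsch, Papadimitriou, and Vavasis [13] and Chen and Deng [5], this gives a lower bound of order $n^{1-1/(d-1)}$ on the cube. Counting queries cannot give more, because the bound of [5] is tight. For general convex sets we know only of a qualitative result, that of Lin and Sternfeld [19]: a convex set that is not totally bounded has a Lipschitz self-map without approximate fixed points.

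This paper determines the rate for every bounded convex set. The main result (Theorem 2) says that, in both settings of [24], the optimal regret per round is the $n$-th entropy number of the strategy set, up to constants and a term that matters only for nearly planar sets. Thus the number of rounds needed to reach regret $\varepsilon$ per round is essentially the number of balls of radius of order $\varepsilon$ needed to cover the set.

The upper bound (Section 4) adapts hierarchical exponential weights [3] and the regret decomposition of [25]. The randomized lower bound (Section 5.1) adapts an argument of Blum and Mansour [2]. The main contribution is the deterministic lower bound (Sections 5.2–5.4). Its departure flows along a tube, as in [13] and in Rubinstein's Euclidean version [23]. Two things are new. The tube is routed at random through the whole of an arbitrary convex set, with absolute constants. Also, the opponent answers with a conditional expectation of the departure, so that the player gains nothing by probing ahead. Section 6 draws the consequences for convergence to correlated equilibria.

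## 2 Definition of the minimax regret

### 2.1 Lipschitz departures

We take the point of view of one player, whose strategy set $S$ is a convex subset of a real normed space, with diameter $\Delta\in(0,\infty)$. At round $t=1,\ldots,n$ the player chooses $x_t\in S$. The other players, treated as a single opponent, determine a payoff function $h_t:S\to\mathbb R$, which is then revealed. The horizon $n$ is known.

Fix $L>1$. The *internal regret* is

$$R_n=\sup_{\psi}\sum_{t=1}^n\big(h_t(\psi(x_t))-h_t(x_t)\big),$$

where the supremum is over all $L$-Lipschitz departures $\psi:S\to S$.

**Definition 1** *$V_n^{\rm det}$ is the infimum, over deterministic strategies, of the supremum of $R_n$ over all sequences of concave 1-Lipschitz payoffs.*

*$V_n^{\rm rand}$ is the infimum, over randomized strategies, of the supremum of $\mathbb E R_n$ over all opponents who choose a 1-Lipschitz payoff $h_t$ as a function of $x_1,\ldots,x_{t-1}$.*

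These are the quantitative forms of the settings of Theorems 6 and 7 of [24], respectively.

### 2.2 Entropy numbers

The *entropy number* $\varepsilon_n=\varepsilon_n(S)$ is the infimum of the radii $r$ such that $n$ balls of radius $r$ centered in $S$ cover $S$. By considering segments, one sees that $\Delta/(2n)\le\varepsilon_n\le\Delta$.

A set is *$r$-separated* if its points are at mutual distance at least $r$. Let $P(r)$ be the supremum of the cardinalities of the $r$-separated subsets of $S$. Then

$$P(r)>n\ \text{ if } r<\varepsilon_n,\qquad P(r)\le n\ \text{ if } r>2\varepsilon_n. \tag{1}$$

A *plane* is an affine subspace of dimension at most two. A *three-dimensional ball* of radius $r$ is a set $\{p+u:u\in E,\ \|u\|\le r\}$, where $E$ is a linear subspace of dimension three. We denote by $b$ the supremum of the radii of the three-dimensional balls contained in $S$, with $b=0$ if $S$ lies in a plane.

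## 3 Regret and the size of the strategy set

### 3.1 Main result

**Theorem 2 (Main result)** *For every $L>1$ there exist $c,C>0$, depending on $L$ only, with the following property. For every bounded convex subset $S$ of a normed space and every $n\ge1$, both $V_n=V_n^{\rm det}$ and $V_n=V_n^{\rm rand}$ satisfy*

$$c\,\big(n\varepsilon_n+\Delta\sqrt n\big)\ \le\ V_n\ \le\ C\,\Big(n\varepsilon_n+\Delta\sqrt n\,\ln\min\{2n,\Delta/b\}\Big).$$

*The lower bound on $V_n^{\rm det}$ holds even if all payoffs are linear.*

A comparison of volumes gives $\varepsilon_n\ge b\,n^{-1/3}/2$. Hence, if $S$ does not lie in a plane, $c\,n\varepsilon_n\le V_n\le 2C\,n\varepsilon_n$ for all large $n$.

**Example 3** Let $S$ be the unit ball of a norm on $\mathbb R^d$, $d\ge3$. Then $n^{-1/d}\le\varepsilon_n\le3n^{-1/d}$ and $\Delta/b=2$. So $V_n=\Theta(n^{1-1/d})$, uniformly in $n$, in $d$, and in the norm. In particular, for $L>1$ and $d\ge3$, the optimal exponent in Example 24 of [24] is $1-1/d$.

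**Example 4** Consider the mixed extension of a game with $m\ge4$ actions, so that $S$ is the simplex with the $\ell_1$ norm. Here $\Delta/b\le4$, and a comparison of volumes gives $\varepsilon_n=\Theta(n^{-1/(m-1)})$ uniformly in $m$. A deterministic player therefore needs $e^{\Omega(m)}$ rounds to bring the regret per round below a small constant. For linear departures, $O(m\ln m)$ rounds suffice [2]. Yet the two classes induce the same equilibria of the finite game [24, Section 6].

**Example 5** Let $S$ be the set of 1-Lipschitz functions $[0,1]^q\to[0,1]$ with the supremum norm, for instance a set of bidding rules. Then $\varepsilon_n=\Theta((\ln n)^{-1/q})$ by [18], and $V_n=\Theta(n/(\ln n)^{1/q})$.

**Remark 6** The theorem leaves a logarithmic gap for planar sets, and its lower bound does not cover $L\le1$. It also does not determine the rate of a player who both randomizes and faces concave payoffs. That case behaves differently. On the unit ball of an infinite-dimensional Hilbert space, Theorem 2 gives linear regret in both of our settings. By [6], a randomizing player with concave Lipschitz payoffs has regret $o(n)$ there, when payoffs are averaged over the player's randomization.

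### 3.2 Some geometric properties

We often shrink a subset of $S$ towards a point of $S$; the result stays in $S$ by convexity. We also use three lemmas, proved in the Appendix. The second rests on a case of the inequality between widths of Mityagin and Henkin [20].

**Lemma 7** *Let $0<s\le r/2$. If $Q\subset S$ is $s$-separated and has diameter at most $r/2$, then $P(s/2)\ge|Q|\,P(r)$.*

**Lemma 8** *(i) If $416\,b\le r\le\Delta$ and $r>0$, then $P(r)\le(7\Delta/r)^2$.*

*(ii) If $0<s\le r<416\,b$, then $P(s)\ge\big(r/(832\,s)\big)^3P(r)$.*

**Lemma 9** *If $u$ is uniformly distributed on a three-dimensional ball of radius $\beta$, then $\mathbb P\{\operatorname{dist}(u,F)\le\delta\}\le24\,\delta/\beta$ for every plane $F$ and every $\delta>0$.*

## 4 An internal-regret minimizing algorithm

We recall the bound for exponential weights with parameter $\eta$ on at most $K$ actions (see the proof of Theorem 2.2 in [4]). If the gains of round $t$ lie in an interval of length $\ell_t$, then the regret against each fixed action is at most

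$$\frac{\ln K}{\eta}+\frac\eta8\sum_t\ell_t^2. \tag{2}$$

Set $A=3(L+1)$, $r_j=2^{1-j}\Delta$, and $s_j=r_j/(8A)^2$.

**Proposition 10** *If $J\ge0$ and $P(s_J)<\infty$, then $V_n^{\rm det}$ and $V_n^{\rm rand}$ are at most*

$$(L+1)\,n\,r_J+3A\sum_{j=1}^J r_j\sqrt{nP(s_j)}. \tag{3}$$

**Proof** For $0\le j\le J$, let $Z_j$ be a maximal $r_j$-separated subset of $S$. The set $Z_0$ is a single point. Let $(\varphi_{j,z})_{z\in Z_j}$ be the continuous partition of unity on $S$ in which $\varphi_{j,z}(x)$ is proportional to $(r_j-\|x-z\|)_+$.

Let $K_j$ be the largest cardinality of an $r_j$-separated subset of $S$ with diameter at most $2Ar_j$. Apply Lemma 7 to such a set shrunk by the factor $1/(4A)$, and again after shrinking it by a further factor $1/(8A)$. This gives

$$P(r_j)K_j^2\le P(s_j). \tag{4}$$

Call $(z,z')\in Z_{j-1}\times Z_j$ a *link* of level $j$ if $\|z-z'\|<3r_j$. There are at most $P(r_j)K_j$ of them. For each link and each $p\in Z_{j-1}$, the player runs an exponentially weighted forecaster, labeled $(j,z,z',p)$, with parameter $\eta_j$. Its actions are the points $p'\in Z_j$ with $\|p'-p\|\le Ar_j$. There are between $1$ and $K_j$ such points.

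At round $t$, these forecasters attach a random chain to each $x\in S$. First draw $z_0,\ldots,z_J$ independently, where $z_j=z$ with probability $\varphi_{j,z}(x)$. Consecutive pairs are then links. Next let $p_0$ be the point of $Z_0$, and draw $p_j$ from the current distribution of forecaster $(j,z_{j-1},z_j,p_{j-1})$. Denote the law of $p_J$ by $\Pi_t(x)$.

The deterministic player chooses a point $x_t$ that is the barycenter of $\Pi_t(x_t)$. It exists by Brouwer's theorem on the convex hull of $Z_J$. If $h_t$ is concave, then

$$\int h_t\,\mathrm d\Pi_t(x_t)\le h_t(x_t). \tag{5}$$

The randomized player draws $x_t$ from a stationary distribution of the Markov kernel $\Pi_t$ on $Z_J$. Then the two sides of (5) have the same conditional expectation given the past, whether or not $h_t$ is concave.

Once $h_t$ is revealed, consider the chain attached to $x_t$. For $z,p\in Z_j$ with $\varphi_{j,z}(x_t)>0$, let $U_{j,t}(z,p)$ be the expectation of $h_t(p_J)$ when this chain is started at level $j$ from $(z,p)$. Forecaster $(j,z,z',p)$ is given, for its action $p'$, the gain

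$$\omega_t(z,z')\,U_{j,t}(z',p'),\qquad\text{where }\ \omega_t(z,z')=\varphi_{j-1,z}(x_t)\,\varphi_{j,z'}(x_t).$$

The gain is zero when the weight is zero. We have $|U_{j,t}(z',p')-h_t(p)|\le A\sum_{i\ge j}r_i=2Ar_j$, so these gains lie in an interval of length $4Ar_j\,\omega_t(z,z')$.

Now fix an $L$-Lipschitz departure $\psi$. For $z\in Z_j$, choose $\psi_j(z)\in Z_j$ within distance $r_j$ of $\psi(z)$. For a link $(z,z')$ of level $j$,

$$\|\psi_j(z')-\psi_{j-1}(z)\|\le r_j+3Lr_j+2r_j=Ar_j .$$

Thus $\psi_j(z')$ is an action of forecaster $(j,z,z',\psi_{j-1}(z))$. Define

$$G_{j,t}=\sum_{z\in Z_j}\varphi_{j,z}(x_t)\,U_{j,t}(z,\psi_j(z)).$$

Then $G_{0,t}$ is the left-hand side of (5), and $G_{J,t}\ge h_t(\psi(x_t))-(L+1)r_J$.

Expanding $U_{j-1,t}$ by one step of the chain shows that $G_{j,t}-G_{j-1,t}$ is the sum, over the links of level $j$, of the instantaneous regret of forecaster $(j,z,z',\psi_{j-1}(z))$ against the action $\psi_j(z')$. The weights $\omega_t$ of these links sum to one. Hence (2) and (4) give

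$$\sum_{t=1}^n(G_{j,t}-G_{j-1,t})\le\frac{P(s_j)}{\eta_j}+2\eta_jA^2r_j^2\,n\le3Ar_j\sqrt{nP(s_j)}$$

for the best choice of $\eta_j$. This holds for every realization of the play and every $\psi$. Summing over $j$ and using (5), in expectation in the randomized case, proves (3). □

**Proof of the upper bound in Theorem 2** If $s_0\le2\varepsilon_n$, the trivial bound $n\Delta$ is at most $(8A)^2n\varepsilon_n$. Otherwise let $J$ be the largest integer with $s_J>2\varepsilon_n$. Then $s_J\le4\varepsilon_n$ and $2^J\le2n$, and $P(s_J)\le n$ by (1).

At most $\log_2\min\{2n,\Delta/b\}$ indices $1\le j\le J$ satisfy $s_j\ge416\,b$. For these, Lemma 8(i) gives $s_j\sqrt{P(s_j)}\le7\Delta$. For the others, Lemma 8(ii) gives $P(s_j)\le832^3\,8^{-(J-j)}n$, and therefore

$$s_j\sqrt{P(s_j)}\le832^{3/2}\,2^{-(J-j)/2}\,s_J\sqrt n .$$

It remains to sum these bounds in (3), recalling that $r_j=(8A)^2s_j$. □

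## 5 Lower bounds

The term $\Delta\sqrt n$ is classical. Take $a,a'\in S$ and a linear functional $g$ of norm one with $g(a-a')\ge\Delta/2$. Let $h_t=\sigma_tg$, where $\sigma_1,\sigma_2,\ldots$ are independent uniform signs. Every strategy earns zero on average. The better of the constant departures to $a$ and $a'$ earns on average at least $(\Delta/4)\,\mathbb E|\sum_t\sigma_t|$. So in both settings

$$V_n\ge(\Delta/4)\sqrt{n/2}. \tag{6}$$

### 5.1 Randomized strategies

As in [2], the opponent withdraws the payoff of the actions that have been used.

**Proposition 11** *If $P(r)>n$, then $V_n^{\rm rand}\ge\kappa\,rn/128$, where $\kappa=\min\{1,(L-1)/4\}$.*

**Proof** Take an $r$-separated set of $n+1$ points of $S$. The *cell* of such a point $z$ is the open ball of radius $r/2$ around it. The cells are disjoint. Put $z^+=z$, and choose $z^-\in S$ at distance $r/32$ from $z$. A cell is *fresh* at round $t$ if it contains none of $x_1,\ldots,x_{t-1}$. The opponent plays

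$$h_t(x)=\max_{z\ \rm fresh}\big(r/4-\|x-z^{\sigma_t}\|\big)_+ .$$

Call round $t$ *close* if $x_t$ is within $r/8$ of the center $z$ of a fresh cell, and let $n'$ be the number of close rounds. In a close round, the expectation of $\|x_t-z^{\sigma_t}\|$ given $x_t$ and the past is at least $r/64$.

Some cell stays fresh throughout, and the midpoint of its points $z^+,z^-$ earns $r/4-r/64$ at every round. The player earns at most this amount in conditional expectation in a close round, and at most $r/4-3r/32$ in any other round. Hence $\mathbb ER_n\ge(r/64)\,\mathbb E[n-n']$.

Next let $\chi$ equal $1$ on $[0,r/8]$, equal $0$ on $[r/4,\infty)$, and be affine in between. On a cell with center $z$ that is first visited at round $t$, set

$$\psi(x)=x+\kappa\,\chi(\|x-z\|)\,(z^{\sigma_t}-x),$$

and set $\psi(x)=x$ elsewhere. This departure is $(1+4\kappa)$-Lipschitz and maps each cell into itself. Since $h_t$ vanishes on the cells that are no longer fresh, $\psi$ loses nothing in any round. In a close round it gains $\kappa\|x_t-z^{\sigma_t}\|$. Hence $\mathbb ER_n\ge(\kappa r/64)\,\mathbb En'$.

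Averaging the two bounds, and then fixing the signs, proves the claim. □

### 5.2 A random path that fills the strategy set

We now turn to deterministic strategies and linear payoffs.

**Proposition 12** *There is an absolute constant $c_0>0$ with the following property. If $S$ contains a three-dimensional ball of radius $3$ and a $3$-separated set of $3n+4$ points, then every deterministic strategy suffers regret at least $c_0\min\{1,L-1\}\,n$ on some sequence of linear payoffs of norm one.*

The proof occupies Sections 5.2–5.4. It uses the absolute constants

$$\beta=\frac1{320},\qquad C_0=\frac{48\cdot321^2}{\beta},\qquad\theta=\frac1{2C_0},\qquad\mu=\frac{\theta^2}{16},\qquad\rho=\mu^4,$$

which we make no attempt to optimize. Put $M=3n+3$.

Let $S_0$ be $1/3$ times the convex hull of the given ball and points. It is convex and compact, and $S_0+S_0+S_0\subset S$. Let $Z$ be a maximal 1-separated subset of $S_0$ with at least $M+1$ points. The open unit balls centered in $Z$ cover the connected set $S_0$. So the graph joining points of $Z$ at distance less than $2$ is connected.

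The vertices of a finite connected graph can be listed, each once, so that consecutive vertices are at graph distance at most three [16]. We thus obtain distinct points $z_0,\ldots,z_M\in Z$ with $\|z_k-z_{k-1}\|\le6$.

In high dimension, the polygon through these points may pass close to itself an unbounded number of times. We separate its segments by a random perturbation. The room for this is supplied by a small copy of the most crowded part of $Z$.

Let $K$ be the largest cardinality of a subset of $Z$ with diameter at most $40$. Shrinking such a subset by the factor $1/40$ gives a $(1/40)$-separated set $Q\subset S_0$ of $K$ points, with diameter at most $1$. Let $B\subset S_0$ be a three-dimensional ball of radius $\beta$. Draw $q$ uniformly from $Q$ and, independently, $u$ uniformly from $B$. Round $u$ to a point $\bar u$ of a fixed finite subset of $B$, with $\|\bar u-u\|\le\rho$. Let $\nu$ be the law of $q+\bar u$. Its support is finite and has diameter at most $2$.

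**Lemma 13** *For every plane $F$ and every $\delta\in[\rho,\beta]$, one has $\nu\{y:\operatorname{dist}(y,F)\le\delta\}\le C_0\,\delta/K$.*

**Proof** Given $q$, the probability of this event is at most $48\delta/\beta$ by Lemma 9. It is zero unless $q+u_0$ is within $2\beta=1/160$ of $F$, where $u_0$ is the center of $B$. For each such $q$, take a point of $F$ nearest to $q+u_0$. These points are $(1/80)$-separated and lie within distance $2$ of one another. By a comparison of volumes in $F$, there are at most $321^2$ of them. □

We define random points $y_k\in z_k+\operatorname{supp}\nu\subset S$. The point $y_0$ is fixed arbitrarily, and $y_{-1}=y_0$. Given $y_0,\ldots,y_k$, draw $y_{k+1}$ from the translate of $\nu$ by $z_{k+1}$, conditioned on being at distance more than $\theta$ from the plane

$$\operatorname{aff}(y_0,y_{k-1},y_k) \tag{7}$$

and from each of the planes

$$\operatorname{aff}(y_{j-1},y_j,y_k),\qquad 1\le j\le k,\quad\|z_j-z_{k+1}\|\le20. \tag{8}$$

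By the definition of $K$, there are at most $K-1$ planes in (8). By Lemma 13, the conditioning event has probability at least $1-C_0\theta=1/2$.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $y_0,\ldots,y_k$. It follows that, for $\delta\in[\rho,\beta]$ and every plane $F$ determined by $\mathcal F_k$,

$$\mathbb P\{\operatorname{dist}(y_{k+1},F)\le\delta\mid\mathcal F_k\}\le2C_0\,\delta/K. \tag{9}$$

The probability space is finite, so no question of measurability arises.

Write $u_k=y_k-y_{k-1}$, so that $\theta\le\|u_k\|\le8$. Let $\gamma:[0,M]\to S$ be the piecewise affine path with $\gamma(k)=y_k$. We extend it by $\gamma(t)=y_0$ for $t<0$ and $\gamma(t)=y_M$ for $t>M$.

**Lemma 14** *For every realization and all $s,t\in[0,M]$,*

$$\mu\min\{|s-t|,1\}\le\|\gamma(s)-\gamma(t)\|\le8|s-t|.$$

**Proof** The upper bound is clear, and so is the lower bound within one segment.

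For adjacent segments, let $a,a'\ge0$ and $w=\|au_k+a'u_{k+1}\|$. By (7), $a'\theta\le w$. Also $a\theta\le w+8a'$. Hence $a+a'\le10w/\theta^2\le w/\mu$.

Finally, consider $[y_{j-1},y_j]$ and $[y_k,y_{k+1}]$ with $j\le k-1$. If $\|z_j-z_{k+1}\|>20$, then $\|y_j-y_{k+1}\|>18$ and the two segments are at distance more than $2$. This observation and (8), applied at the previous step, show that $y_k$ is always at distance at least $\theta$ from $[y_{j-1},y_j]$.

If $\|z_j-z_{k+1}\|\le20$, take $a\in[0,1]$. By (8), the point $y_k+au_{k+1}$ is at distance at least $a\theta$ from $[y_{j-1},y_j]$. By the previous paragraph, this distance is also at least $\theta-8a$. The larger of the two bounds is at least $\theta^2/16=\mu$. □

### 5.3 A departure that follows the path

Let $\xi(x)$ be the distance from $x$ to the path, divided by $\rho$. For $\xi(x)<4$, define

$$\tau(x)=\frac{\int_0^M t\,w(x,t)\,\mathrm dt}{\int_0^M w(x,t)\,\mathrm dt},\qquad w(x,t)=\big(5\rho-\|x-\gamma(t)\|\big)_+ .$$

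Let $\gamma(t^*)$ be a point of the path nearest to $x$. By Lemma 14, the denominator is at least $\rho^2/16$. The same lemma shows that, whenever $\|x'-x\|\le\rho$, the function $w(x',\cdot)$ is supported within distance $10\rho/\mu$ of $t^*$. In particular,

$$\|x-\gamma(\tau(x))\|\le84\,\rho/\mu. \tag{10}$$

Since $w$ is 1-Lipschitz in $x$, the same two facts, applied to the ratio $\tau-t^*$, show that $\tau$ is locally Lipschitz on $\{\xi<4\}$ with an absolute constant.

Away from the path, the departure moves points towards $y_0$, along

$$e(x)=\frac{y_0-x}{\max\{1,\|y_0-x\|\}}.$$

This is the radial retraction of $y_0-x$ onto the unit ball, so $e$ is 2-Lipschitz. Writing $\xi$ and $\tau$ for $\xi(x)$ and $\tau(x)$, define

$$v(x)=\begin{cases}\gamma(\tau+1)-x&\text{if }\xi\le1,\\ \gamma(\tau+3-2\xi)-x&\text{if }1\le\xi\le2,\\ (3-\xi)\big(\gamma(\tau-1)-x\big)+(\xi-2)\,e(x)&\text{if }2\le\xi\le3,\\ e(x)&\text{if }\xi\ge3.\end{cases}$$

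For $x\in S$ we have $x+v(x)\in S$, and $\|v(x)\|\le9$ by (10). The four formulas agree where they overlap, and $v$ is locally Lipschitz with an absolute constant $\Lambda\ge1$. Since $S$ is convex, $v$ is $\Lambda$-Lipschitz on $S$. Therefore

$$\psi(x)=x+\kappa\,v(x),\qquad\kappa=\min\{1,(L-1)/\Lambda\}, \tag{11}$$

is an $L$-Lipschitz departure.

The next lemma shows that $v$ is bounded away from zero in the tube, except near its far end.

**Lemma 15** *If $\xi(x)\le3$ and $\tau(x)\le M-1$, then $\|v(x)\|\ge\rho$.*

**Proof** If $\xi\le1$, then Lemma 14 and (10) give $\|v(x)\|\ge\mu-84\rho/\mu\ge\rho$. If $1\le\xi\le2$, then $x+v(x)$ lies on the path, so $\|v(x)\|\ge\rho$.

Suppose that $2\le\xi\le3$, put $\lambda=\xi-2$, and place the origin at $y_0$. If $\tau\le1$, then $\gamma(\tau-1)=0$. Both terms of $v(x)$ are then nonnegative multiples of $-x$, and $\|v(x)\|\ge\min\{1,\|x\|\}\ge2\rho$.

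Now let $\tau=k+s$, with an integer $k\ge1$ and $s\in[0,1)$. Put $x'=\gamma(\tau)$, $m=\max\{1,\|x'\|\}$, and

$$v'=(1-\lambda)\big(\gamma(\tau-1)-x'\big)+\lambda\,e(x').$$

By (10), $\|v(x)-v'\|\le168\rho/\mu$. We may write $-v'=a\,u_{k+1}+v''$, where

$$a=s\,(1-\lambda+\lambda/m),\qquad v''=(1-\lambda)(1-s)\,u_k+(\lambda/m)\,y_k .$$

The vector $v''$ lies in the span of $y_{k-1}$ and $y_k$, so (7) gives $a\theta\le\|v'\|$. Hence $\|v''\|\le9\|v'\|/\theta$.

Modulo the span of $y_{k-1}$, the vector $v''$ equals $a'y_k$, where $a'=(1-\lambda)(1-s)+\lambda/m$. By (7) at the previous step, $a'\theta\le\|v''\|$. Consequently,

$$1-\lambda\le a+a'\le10\|v'\|/\theta^2\le\|v'\|/\mu .$$

On the other hand, $\|e(x')\|\ge\mu$ by Lemma 14, because $\tau\ge1$. Thus

$$\lambda\mu\le\|v'\|+8(1-\lambda)\le9\|v'\|/\mu .$$

Adding the bounds on $1-\lambda$ and $\lambda$ gives $\|v'\|\ge\mu^2/10$. Therefore $\|v(x)\|\ge\mu^2/10-168\rho/\mu\ge\rho$. □

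The opponent will use only the part of the path drawn so far. The next lemma shows that the conditional mean of $v$ can be small only near the tip of that part.

**Lemma 16** *Let $x\in S$ and $2\le k\le M$. On the event that $x$ is at distance more than $\sqrt\rho$ from $\gamma([k-2,k])$,*

$$\big\|\mathbb E[v(x)\mid\mathcal F_k]\big\|\ge\rho .$$

**Proof** Suppose first that $\|x-\gamma(t)\|\le3\rho$ for some $t\in[0,k]$. Then $t<k-2$. By Lemma 14, whatever the continuation of the path, $w(x,\cdot)$ is supported in $[0,k-1]$. Hence $\xi(x)$ and $\tau(x)$ are determined by $\mathcal F_k$, and $\tau(x)\le k-1$. So $v(x)$ is determined by $\mathcal F_k$ as well, and Lemma 15 applies.

Suppose now that $x$ is at distance more than $3\rho$ from $\gamma([0,k])$. Let $H$ be the event that $\gamma([k,M])$ comes within $3\rho$ of $x$. Outside $H$ we have $v(x)=e(x)$, and $\|e(x)\|\ge3\rho$. If $\|x-y_0\|\le\mu/2$, then $H$ is impossible by Lemma 14, and we are done. Otherwise,

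$$\big\|\mathbb E[v(x)\mid\mathcal F_k]\big\|\ge\mu/2-10\,\mathbb P(H\mid\mathcal F_k). \tag{12}$$

A segment $[y_j,y_{j+1}]$ can come within $3\rho$ of $x$ only if $z_j+\operatorname{supp}\nu$ has a point within distance $9$ of $x$. The corresponding points $z_j$ form a set of diameter at most $20$, so there are at most $K$ such indices. Fix one of them, with $j\ge k$.

The event $\|y_j-x\|\le\sqrt\rho$ is excluded by assumption if $j=k$. If $j>k$, its conditional probability is at most $2C_0\sqrt\rho/K$ by (9).

Suppose instead that $\|y_j-x\|>\sqrt\rho$ and that $\|y_j+a\,u_{j+1}-x\|\le3\rho$ for some $a\in[0,1]$. Then $a\ge\sqrt\rho/16$. Hence $y_{j+1}$ is within $3\rho/a\le48\sqrt\rho$ of the line through $y_j$ and $x$. By (9), this has conditional probability at most $96C_0\sqrt\rho/K$.

Summing over $j$ gives $\mathbb P(H\mid\mathcal F_k)\le98C_0\sqrt\rho$. The right-hand side of (12) is therefore at least $\mu/2-980C_0\mu^2\ge\rho$. □

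### 5.4 Proof of the lower bound

**Proof of Proposition 12** Fix a deterministic strategy. We define linear payoffs $h_t$ inductively, so that $h_t$ is determined by $\mathcal F_{3t+3}$. The action $x_t$ is then determined by $\mathcal F_{3t}$.

If $x_t$ is at distance more than $\sqrt\rho$ from $\gamma([3t-2,3t])$, put $k=3t$. Otherwise put $k=3t+3$. In the second case, Lemma 14 shows that $x_t$ is at distance at least $\mu-\sqrt\rho>\sqrt\rho$ from $\gamma([3t+1,3t+3])$.

The choice of $k$ is determined by $\mathcal F_{3t}$. In both cases, by Lemma 16, the vector $m_t=\mathbb E[v(x_t)\mid\mathcal F_k]$ has norm at least $\rho$. By the Hahn–Banach theorem, choose as a function of $m_t$ a linear functional $h_t$ of norm one with $h_t(m_t)=\|m_t\|$. For the departure (11),

$$\mathbb E\big[h_t(\psi(x_t))-h_t(x_t)\big]=\kappa\,\mathbb E\big[h_t(v(x_t))\big]=\kappa\,\mathbb E\|m_t\|\ge\kappa\rho .$$

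Hence some realization of the path gives $R_n\ge\kappa\rho\,n$. We may take $c_0=\rho/\Lambda$. □

**Proof of the lower bound in Theorem 2** By (6), it suffices to bound $V_n$ from below by a multiple of $nr$, where $r=\varepsilon_n/2$. By (1), $P(r)\ge n+1$. Proposition 11 therefore settles the randomized case.

In the deterministic case, suppose first that $416\,b\le r$. Then Lemma 8(i) gives $nr\le7\Delta\sqrt n$, and (6) is enough.

Otherwise $S$ contains a three-dimensional ball of radius $r/416$. Lemma 7, applied to four equally spaced points on a segment of length $r/2$, gives $P(r/12)\ge4(n+1)$. We multiply the norm by $1248/r$, apply Proposition 12, and scale back. This yields $V_n^{\rm det}\ge c_0\min\{1,L-1\}\,nr/1248$. □

## 6 A link with convergence to correlated equilibria

Consider an $N$-person game with convex and compact strategy sets $S^1,\ldots,S^N$ of diameter at most $\Delta$. Equip their product with the sum of the norms. Call the game *regular* if each payoff is 1-Lipschitz and concave in the player's own strategy.

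A distribution on the product is a *correlated $\varepsilon$-equilibrium* if no player gains more than $\varepsilon$ in expectation from any measurable departure. Let $D(\pi)$ be the infimum of the $\varepsilon$ such that $\pi$ is within Wasserstein-1 distance $\varepsilon$ of a correlated $\varepsilon$-equilibrium. It is at most the distance from $\pi$ to the set of exact correlated equilibria. Denote by $\pi_n$ the empirical distribution of play.

**Theorem 17** *(i) There is an absolute constant $c_1>0$ with the following property. For every convex and compact set $S$, there is a regular two-person game with $S^1=S$ in which, for every $n$ and every deterministic strategy of player 1, player 2 can play with zero regret and ensure that $D(\pi_n)\ge c_1\,\varepsilon_n(S)$.*

*(ii) In every regular game, and for all $n\ge1$ and $m\ge2$, the players have deterministic strategies, each using only the player's own payoffs, such that*

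$$D(\pi_n)\le6\sum_{i=1}^N\varepsilon_m(S^i)+\Delta\sqrt{\frac{m\ln m}{n}} .$$

**Proof** (i) Translate $S$ so that it contains the origin. Let $S^2$ be the set of restrictions to $S$ of the linear functionals of norm at most one. It is convex, and compact in the supremum norm. Player 1 receives $g(x)$ and player 2 receives $0$.

Theorem 2 with $L=2$ gives a sequence of plays of player 2 and a 2-Lipschitz departure $\psi$ such that $f(x,g)=g(\psi(x))-g(x)$ has integral at least $c\,\varepsilon_n$ under $\pi_n$. The function $f$ is 3-Lipschitz, and its integral under a correlated $\varepsilon$-equilibrium is at most $\varepsilon$. Hence $c\,\varepsilon_n\le4D(\pi_n)$.

(ii) We use one level of the algorithm of Section 4, together with the random rounding of Kakade and Foster [15]. Players with a single strategy may be ignored.

Player $i$ takes a maximal $r_i$-separated set $Z\subset S^i$, where $r_i=3\varepsilon_m(S^i)$, and its partition of unity $(\varphi_z)$. By (1), $|Z|\le m$. Each $z\in Z$ has an exponentially weighted forecaster on $Z$, with gains $\varphi_z(x_t)h_t(\cdot)$. The action $x_t$ is a fixed point of $x\mapsto\sum_z\varphi_z(x)\,\bar p_{z,t}$, where $\bar p_{z,t}$ is the barycenter of the current distribution of forecaster $z$. By (2) and concavity, every map $\psi:Z\to S^i$ satisfies

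$$\sum_{t=1}^n\sum_{z\in Z}\varphi_z(x_t)\big(h_t(\psi(z))-h_t(z)\big)\le2r_in+\Delta\sqrt{nm\ln m}.$$

Now draw a profile from $\pi_n$, and replace each player's action $x$, independently, by $z$ with probability $\varphi_z(x)$. The resulting law is within Wasserstein distance $\sum_ir_i$ of $\pi_n$. Rounding the other players' actions changes the gain of a departure of player $i$ by at most $2\sum_{l\ne i}r_l$. Together with the last display, this proves the bound. □

For sets with logarithmic entropy numbers, as in Example 5, the choice $m=\lceil\sqrt n\,\rceil$ in (ii) gives $D(\pi_n)=O\big(\sum_i\varepsilon_n(S^i)\big)$. By (i), a deterministic player cannot guarantee a better dependence on its own strategy set, even against opponents who have no regret.

## Appendix

**Proof of Lemma 7** Let $Z\subset S$ be $r$-separated. The points $(z+q)/2$, for $z\in Z$ and $q\in Q$, belong to $S$. Two of them with different $z$ are at distance at least $r/4\ge s/2$. Two of them with the same $z$ and different $q$ are at distance at least $s/2$. □

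**Proof of Lemma 8** We first show that $S$ lies within distance $104\,b$ of a plane. We may assume that $S$ does not lie in a plane, and that $0\in S$.

Starting from $E_0=\{0\}$, for $i=1,2,3$ let $w_i=\sup_{x\in S}\operatorname{dist}(x,E_{i-1})$, choose $p_i\in S$ with $\operatorname{dist}(p_i,E_{i-1})\ge w_i/2$, and let $E_i$ be the span of $p_1,\ldots,p_i$. Then $w_1\ge w_2\ge w_3>0$. For $y=\sum_ia_ip_i$, taking distances to $E_{i-1}$ gives

$$|a_i|\,w_i/2\le\|y\|+w_i\sum_{l>i}|a_l| .$$

Hence $|a_3|$, $|a_2|$, and $|a_1|$ are at most $2$, $6$, and $18$ times $\|y\|/w_3$, respectively.

If $\|y\|\le w_3/104$, then $\sum_i|a_i|\le1/4$, so $(p_1+p_2+p_3)/4+y$ lies in the convex hull of $0,p_1,p_2,p_3$. Therefore $w_3\le104\,b$, and $E_2$ is the required plane.

For (i), move each point of an $r$-separated subset of $S$ to a nearest point of this plane, by at most $r/4$. The new points are $(r/2)$-separated and lie in a ball of the plane of radius $\Delta+r/2$. By a comparison of volumes, there are at most $(3+4\Delta/r)^2\le(7\Delta/r)^2$ of them.

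For (ii), we may assume that $s\le r/4$, since otherwise the claim follows from $P(s)\ge P(r)$. The set $S$ contains a three-dimensional ball of radius $r/416$. A maximal $2s$-separated subset of this ball has at least $(r/(832s))^3$ points, again by a comparison of volumes. Lemma 7 concludes the proof. □

**Proof of Lemma 9** Let $E$ and $F_0$ be the linear subspaces parallel to the ball and to $F$. Since $\dim E>\dim F_0$, the lemma of Krein, Krasnoselskii, and Milman (see [17, Chapter IV, Lemma 2.3]) gives a vector $a\in E$ with $\|a\|=\operatorname{dist}(a,F_0)=1$.

Let $W$ be the set of points of the ball within distance $\delta$ of $F$. The difference of two points of $W$ is within $2\delta$ of $F_0$. So the translates $W+3\delta k\,a$, for integers $0\le k\le\beta/(3\delta)$, are disjoint. There are at least $\beta/(3\delta)$ of them. They lie in the concentric ball of radius $2\beta$, whose volume is $8$ times that of the original ball. Hence $W$ has probability at most $24\delta/\beta$. □
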